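\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\Ex}{\mathcal E}
\newcommand{\pen}{{\rm pen}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Optimal Rates for Cox Process Functional Learning}}}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the classification of Cox process paths whose intensity depends on a covariate process. For models built on $B$ dictionary functions, Biau, Cadre and Paris proved an oracle inequality with a remainder of order $B^4\ln n/n$. They deduced the rate $(\ln n/n)^{\beta/(2\beta+16)}$ at regularity $\beta$. We prove an oracle inequality with the optimal remainder $B/n$, assuming only that the intensities and their log-ratio are bounded. It holds for any dictionary and any covariate process, with or without stopping. Moreover, the models are infinite-dimensional: the difference of the two intensities may have arbitrary time-varying coefficients. No distribution-free bound for logistic regression can give such a result. Under the original assumptions, our classifier adaptively attains the rate $n^{-\beta/(2\beta+1)}$, and we show that this rate is minimax, even for separated intensities. We also find the minimax rate when the difference of the intensities has no regularity in time.
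\end{abstract}

\section{Introduction}
\subsection{Functional classification and Cox processes}

A binary classification problem consists of an observation $W$, a label $Y\in\{-1,1\}$, and a sample $\mathcal D_n$ of $n$ independent copies of $(W,Y)$. A rule $g_n$ learned from the sample is judged by its error probability $L(g_n)=\prob(g_n(W)\neq Y\,|\,\mathcal D_n)$. The question is how fast $L(g_n)$ can approach the Bayes risk $L^\star$.

We are concerned with observations that record the times of repeated events, such as hospital admissions or machine failures, together with covariates that change over time. \citet{BCP15} modelled such data by a mixture of two Cox processes. They computed the Bayes rule and established an oracle inequality for a penalized logistic risk minimizer. They gave no lower bound.

Later work on point process classification includes consistency results for Poisson processes and spike trains \citep{CFLM17,PPR23}, and a Lasso procedure for parametric Hawkes models \citep{DDSL24}. More is known for continuous paths. \citet{GGM20} determined the minimax rates in Gaussian white noise up to logarithms, and showed that separating the classes squares the rate. Diffusions are treated by \citet{Ella26} and \citet{MR26}. Covariate-driven intensities can also be estimated at nearly optimal rates \citep[see, e.g.,][]{YT26}. This requires each intensity to be regular, whereas \citet{BCP15} only assume that their difference and log-ratio are.

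The general theory of logistic regression has also progressed. Predictors that may leave the model have remainders of order $B\ln n/n$ in dimension $B$, in expectation \citep{KN04,FKLMS18} and with high probability \citep{HZC23}. The logarithm can be traded for norm or eigenvalue conditions \citep{SKF08,MG22}. These results already improve the original penalty, so they are the benchmark for the present paper. They only use the law of $Y$ given $W$. We shall see that the event times carry more information, enough to learn some infinite-dimensional classes at the rate $1/n$ when the distribution-free rate is at best $1/\sqrt n$.

\subsection{Classification strategy}

Fix $T>0$ and $u\in\{1,2,\dots,\infty\}$. The label takes the values $\pm1$ with probabilities $p_\pm>0$. The covariate $Z=(Z_t)_{t\in[0,T]}$ is independent of $Y$ and takes values in $[0,1]^d$. It lives in a path space on which $(t,z)\mapsto z_t$ is measurable. Given $(Y,Z)$, the process $X$ is Poisson with positive integrable intensity $\lambda_Y(t,Z_t)$. Let $\tau$ be the minimum of $T$ and the time of the $u$-th jump of $X$. We observe the stopped pair $W=(X^\tau,Z^\tau)$. \citet{BCP15} require $u<\infty$; the case $u=\infty$ means that there is no stopping.

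Put
$$a^\star=\lambda_--\lambda_+,\qquad b^\star=\ln\frac{\lambda_+}{\lambda_-},\qquad c^\star=\ln\frac{p_+}{p_-},$$
and let $\phi(x)=\ln(1+e^x)$ and $\sigma(x)=\phi'(x)=1/(1+e^{-x})$. By Theorem 2.1 of \citet{BCP15} (see also the Appendix), $\prob(Y=y\,|\,W)=\sigma(yf^\star(W))$, where
\begin{equation}\label{fstar}
f^\star(W)=G_\tau(Z)+\int_0^\tau b^\star(t,Z_t)\dd X_t,\qquad G_t(z)=c^\star+\int_0^ta^\star(s,z_s)\dd s.
\end{equation}
For a real function $f$, let $L(f)$ be the error probability of its sign. Let $A(f)=\esp\phi(-Yf(W))$ be its logistic risk, and $\Ex(f)=A(f)-A(f^\star)$. (The original paper uses logarithms in base 2, which only rescales $A$.) Pinsker's inequality and the bound $\phi''\le1/4$ give
\begin{equation}\label{compare}
L(f)-L^\star\le\sqrt{2\Ex(f)},\qquad \Ex(f)\le\tfrac18\esp(f-f^\star)^2(W).
\end{equation}

Let $(\varphi_j)_{j\ge1}$ be a dictionary of measurable functions on $[0,T]\times[0,1]^d$, almost surely integrable along $Z$. Set
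$$\Phi_j=\int_0^\tau\varphi_j(t,Z_t)\dd t,\qquad\Psi_j=\int_0^\tau\varphi_j(t,Z_t)\dd X_t.$$
For $\theta=(a_1,\dots,a_B,b_1,\dots,b_B,c)$, write $f_\theta=\sum_{j\le B}(a_j\Phi_j+b_j\Psi_j)+c$. The class $\mathcal F_B$ consists of the $f_\theta$ for which $\sum|a_j|$, $\sum|b_j|$ and $|c|$ are at most $B$. Its members are bounded by $UB$, where $U=1+(T+u)\sup_j\|\varphi_j\|_\infty$. When $U<\infty$, Theorem 2.2 of \citet{BCP15} provides an estimate whose excess risk is, with probability at least $1-e^{-\delta}$, at most
\begin{equation}\label{old}
2\inf_B\left\{\inf_{f\in\mathcal F_B}\Ex(f)+C\,\frac{U^3B^4\ln n+UB(\ln B+\delta)}{n}\right\},
\end{equation}
with $B$ running through a prescribed sequence.

We use larger models. Let $(\psi_j)_{j\ge1}$ be a second dictionary, possibly equal to the first, and set
$$\mathcal L_B={\rm span}(\varphi_1,\dots,\varphi_B),\qquad
\mathcal V_J=\Big\{\sum_{j\le J}a_j(t)\psi_j(t,z):\ a_j\mbox{ measurable}\Big\}.$$
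We approximate $b^\star$ in $\mathcal L_B$ and $a^\star$ in the infinite-dimensional space $\mathcal V_J$. This is possible because the classifier only needs the integral $G$ of $a^\star$.

Let $S$ be the first jump time of $X$, with $S=\infty$ if there is none. By the Bayes formula, for $t\le T$,
\begin{align}
\prob(Y=y\,|\,Z,S\ge t)&=\sigma\big(yG_t(Z)\big),\label{risk}\\
\prob(Y=1\,|\,Z,S=t)&=\sigma\big(G_t(Z)+b^\star(t,Z_t)\big).\label{jump}
\end{align}
These identities underlie the first two steps of the procedure. Assume $n\ge4$, and split $\mathcal D_n$ into two parts of size $\lfloor n/4\rfloor$ and a third part of size $N\ge n/2$. Write $R_{i,t}=\mathbf 1_{[S_i\ge t]}$, and let $[x]_\rho$ be the truncation of $x$ to $[-\rho,\rho]$. Steps 1 and 2 depend on three positive integers $J,B,K$.
\medskip

\noindent\textbf{Step 1: estimation of $G$.} Take from the first part disjoint blocks of sizes $1,2,4,\dots,2^r$, with $r$ as large as possible, so that $2^r>n/16$. Start from $\tilde G=0$ and update it once for each block, in this order, as follows.

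Number the current block $1,\dots,m$. For a path $z$, let $H(t,z)$ be the orthogonal projection of $\R^{m+1}$, with coordinates $0,\dots,m$, onto the span of the vectors
$$\big(\psi_j(t,z_t),\,R_{1,t}\psi_j(t,Z_{1,t}),\dots,R_{m,t}\psi_j(t,Z_{m,t})\big),\qquad j\le J.$$
Let $\hat c=[\sigma^{-1}(\hat p)]_K$, where $\hat p$ is the frequency of the label $1$ in the block. Replace $\tilde G$ by
\begin{equation}\label{update}
G^{\rm new}_t(z)=\bigg[\hat c-\sum_{i:\,S_i\le t}\frac{Y_i\,H_{0i}(S_i,z)}{\sigma(Y_i\tilde G_{S_i}(Z_i))}\bigg]_{K(1+T)}.
\end{equation}
Call $\hat G$ the last iterate. Note that $\hat G_t(z)$ depends on $z$ only up to time $t$, and on each training path only up to its first jump.
\medskip

\noindent\textbf{Step 2: estimation of $b^\star$.} Let $\phi_K$ be the $C^2$ function that equals $\phi$ on $[-K(2+T),K(2+T)]$ and has constant second derivative outside this interval. For the observations of the second part with $S_i\le T$, set $\xi_i=(S_i,Z_{i,S_i})$, $o_i=\hat G_{S_i}(Z_i)$ and $y_i=\mathbf 1_{[Y_i=1]}$. For $\xi\in[0,T]\times[0,1]^d$, let $\hat b(\xi)$ be the value at $\xi$ of a minimizer over $g\in\mathcal L_B$ of
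\begin{equation}\label{crit}
\sum_{i:\,S_i\le T}\big\{\phi_K(o_i+g(\xi_i))-y_ig(\xi_i)\big\}+\tfrac12g(\xi)^2.
\end{equation}
The criterion is strongly convex in the values of $g$ that it involves, so $\hat b(\xi)$ exists and is unique. Define
$$\tilde f_{J,B,K}(W)=\hat G_\tau(Z)+\int_0^\tau\hat b(t,Z_t)\dd X_t.$$

\noindent\textbf{Step 3: aggregation.} For integers $B,s\ge1$, let $\Pi_{B,s}$ be the law of $f_\theta$ when the coordinates of $\theta$ are independent centered Gaussian variables. The variance is $(eB/j)^s/N$ for $a_j$ and $b_j$, and $(eB)^s/N$ for $c$. Consider the prior
$$\Pi=\frac12\sum_{J,B,K\ge1}2^{-J-B-K}\delta_{\tilde f_{J,B,K}}+\frac12\sum_{B,s\ge1}2^{-B-s}\Pi_{B,s}.$$
Number the third part $1,\dots,N$, and let $\Pi^{(i)}$ be the probability measure proportional to $\prod_{l<i}\sigma(Y_lf(W_l))\Pi(\dd f)$. Our estimate $\hat f_n$ is defined by
$$q_i(y|w)=\Big(1-\frac1N\Big)\int\sigma(yf(w))\Pi^{(i)}(\dd f)+\frac1{2N},\qquad
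\sigma(\hat f_n(w))=\frac1N\sum_{i=1}^Nq_i(1|w).$$
It has no tuning parameter.

\begin{rem}
{\rm The ingredients have several sources. Projecting at each event time is the least squares method of \citet{Aalen80}. Cumulative intensities are classically estimated without smoothing in time \citep[see, e.g.,][]{MU90}. \citet{MVTZ17} estimate a cumulative hazard difference through a Volterra equation, in an asymptotic setting of fixed dimension. Adding the query point to the design is due to \citet{Vovk01} and \citet{AW01}, and its analysis by exchangeability follows \citet{FW02}; see \citet{YKT23} for its use with estimated responses. Step 3 is the progressive mixture rule \citep{Barron87,Yang00,Catoni04}.}
\end{rem}

Section 2 states the oracle inequality, the resulting rates and the matching lower bounds. Section 3 contains the proofs. The Appendix collects the standard facts that they use.

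\section{Results}

Write $\|g\|_Z^2=\int_0^T\esp g(t,Z_t)^2\dd t$. For $\theta\in\R^{2B+1}$ and $V\ge1$, set
$$|\theta|_s^2=\frac{c^2}{(eB)^s}+\sum_{j=1}^B\Big(\frac j{eB}\Big)^s(a_j^2+b_j^2),\qquad
\pen_V(\theta)=\min_{s\in\mathbb N^\star}\left\{\frac{|\theta|_s^2}2+\frac{3B}n\big(4s+\ln(1+V)\big)\right\}.$$
Our main result is the following.

\begin{theo}\label{main}
Let $n\ge4$ and $1\le u\le\infty$.
\begin{itemize}
\item[$(i)$] Suppose that $\lambda_\pm$, $|b^\star|$ and $|c^\star|$ are bounded by some unknown integer $K$. Then, for a constant $C$ depending only on $K$ and $T$,
\begin{equation}\label{OI}
\esp\,\Ex(\hat f_n)\le C\inf_{J,B\ge1}\left\{\inf_{a\in\mathcal V_J}\|a-a^\star\|_Z^2+\inf_{b\in\mathcal L_B}\|b-b^\star\|_Z^2+\frac{J+B}n\right\}.
\end{equation}
\item[$(ii)$] For arbitrary intensities, all $B\ge1$, all $\theta\in\R^{2B+1}$ and all $V\ge\max_{j\le B}(1,\esp\Phi_j^2,\esp\Psi_j^2)$,
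$$\esp\,\Ex(\hat f_n)\le\Ex(f_\theta)+\pen_V(\theta).$$
\item[$(iii)$] Suppose only that $U<\infty$. For all $B\ge1$, $\theta\in\R^{2B+1}$, $\e\in(0,1]$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
$$\Ex(\hat f_n)\le(1+\e)\big(\Ex(f_\theta)+\pen_{U^2}(\theta)\big)+\frac{36(\|f_\theta\|_\infty+\ln 2n)(1+\delta)}{\e n}.$$
\end{itemize}
\end{theo}

Statement $(i)$ is the heart of the paper. For $\psi_j=\varphi_j$ and $J=B$, the model contains the whole linear span of $\mathcal F_B$, and the remainder is of order $B/n$ instead of $U^3B^4\ln n/n$. The constant does not depend on $u$, on the dictionaries or on the law of $Z$. No Gram matrix needs to be invertible, and $\lambda_+$ and $\lambda_-$ need no regularity of their own. The approximation error is measured on $a^\star$ and $b^\star$, which is where regularity assumptions are made.

Statements $(ii)$ and $(iii)$ adapt the Gaussian mixture argument of \citet{KN04} and \citet{SKF08}, and we claim no new method for them. \citet{HZC23} obtain deviation bounds with leading constant one over a fixed ball, using a different mixture. We include these statements to show that the same estimate improves \eqref{old} under its own hypotheses. For $f_\theta\in\mathcal F_B$ we have $|\theta|_s^2\le3B^2e^{-s}$, and the choice $s=\lceil\ln(nB)\rceil$ gives $\pen_{U^2}(\theta)\le24B\ln(nUB)/n$. Apply $(iii)$ to the best deterministic pair $(B,\theta)$. With probability at least $1-e^{-\delta}$,
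$$\Ex(\hat f_n)\le\inf_{B\ge1}\left\{(1+\e)\inf_{f\in\mathcal F_B}\Ex(f)+\frac{48B\ln(nUB)}n+\frac{36(UB+\ln2n)(1+\delta)}{\e n}\right\}.$$
For fixed $\e$, the only term without a counterpart in \eqref{old} is $\delta\ln(2n)/n$. It is absorbed as soon as $UB\ge\ln n$ or $\delta\le B^4$.

\begin{rem}
{\rm Inequality \eqref{OI} is proved in expectation only, and its constant grows very quickly with $K$ and $T$. Also, $\hat f_n$ is not the solution of a single convex program. Its components require projections, convex minimizations and log-concave integrals, and we do not study their cost.}
\end{rem}

We turn to rates. Fix a probability measure $\mu$ on $[0,1]^d$ and constants $0<\underline\lambda<D$, $D\ge1$ and $M>0$. The next assumption is that of \citet{BCP15}, with $\mu$ normalized and with a bound on $c^\star$ for uniformity.
\medskip

\noindent\textbf{Assumption A.} Each $Z_t$ has a $\mu$-density bounded by $D$, the intensities take values in $[\underline\lambda,D]$, and $|c^\star|\le D$.
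\medskip

Let $(\varphi_j)_{j\ge1}$ be an orthonormal basis of $\mathbb L^2(\dd t\otimes\mu)$. Let $(\psi_j)_{j\ge1}$ be an orthonormal basis of $\mathbb L^2(\mu)$, viewed as functions that are constant in time. For real $\alpha,\beta>0$, set
\begin{align*}
\mathcal W(\beta,M)&=\Big\{\sum_jg_j\varphi_j:\ \sum_jj^{2\beta}g_j^2\le M^2\Big\},\\
\mathcal W'(\alpha,M)&=\Big\{\sum_jg_j(t)\psi_j(z):\ \sum_jj^{2\alpha}\int_0^Tg_j(t)^2\dd t\le M^2\Big\}.
\end{align*}
Let $\mathcal P(\beta)$ be the set of distributions that satisfy Assumption A and have $a^\star,b^\star\in\mathcal W(\beta,M)$. This is the setting in which the rate $(\ln n/n)^{\beta/(2\beta+16)}$ was obtained, for integer $\beta$ and $U<\infty$. Define $\mathcal P(\alpha,\beta)$ in the same way, but with $a^\star\in\mathcal W'(\alpha,M)$. This condition imposes no regularity in time. Finally, write $r_n(\beta)=n^{-\beta/(2\beta+1)}$.

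\begin{pro}\label{upper}
Let $\alpha,\beta>0$ and $1\le u\le\infty$. The following bounds hold uniformly, with constants independent of $n$.
\begin{itemize}
\item[$(i)$] On $\mathcal P(\beta)$, we have $\esp\,\Ex(\hat f_n)\le Cr_n(\beta)^2$ and $\esp L(\hat f_n)-L^\star\le Cr_n(\beta)$. If $U<\infty$, both bounds also hold without the expectation, with probability at least $1-1/n^2$.
\item[$(ii)$] On $\mathcal P(\alpha,\beta)$, we have $\esp\,\Ex(\hat f_n)\le Cr_n(\alpha\wedge\beta)^2$ and $\esp L(\hat f_n)-L^\star\le Cr_n(\alpha\wedge\beta)$.
\end{itemize}
\end{pro}

For $\beta=1$, the exponent improves from $1/18$ to $1/3$. The next theorem shows that no further improvement is possible. It uses a mild condition on the bases.
\medskip

\noindent\textbf{Assumption B.} Each basis entering the definition of the class is uniformly bounded. If its regularity index ($\beta$ for $\varphi_j$, $\alpha$ for $\psi_j$) is at most $1/2$, its elements are Lipschitz, with constants growing at most polynomially in $j$.

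\begin{theo}\label{lower}
Under Assumption B, there are constants $\kappa,\Delta>0$ such that the following holds for all large $n$, the infima being over all classifiers.
\begin{itemize}
\item[$(i)$] For $1\le u\le\infty$,
$$\inf_{g_n}\sup_{\mathcal P(\beta)}\big(\esp L(g_n)-L^\star\big)\ge\kappa\,r_n(\beta).$$
\item[$(ii)$] If $u\ge2$ and $\varphi_1,\psi_1$ are constant, then
$$\inf_{g_n}\sup_{\mathcal P(\alpha,\beta)}\big(\esp L(g_n)-L^\star\big)\ge\kappa\,r_n(\alpha\wedge\beta).$$
In this case, both bounds remain true on the subclasses where $\lambda_+-\lambda_-\ge\Delta$ everywhere.
\end{itemize}
\end{theo}

Statement $(i)$ covers every basis and every $\beta$ allowed by \citet{BCP15}. By \eqref{compare}, the rates for $\Ex$ in Proposition \ref{upper} are minimax as well. The distributions used to prove $(ii)$ have zero approximation error in \eqref{OI}, with $J=1$ or $B=1$, so both terms $J/n$ and $B/n$ are necessary. The last assertion contrasts with the Gaussian case of \citet{GGM20}. The reason is that paths with at most one jump have positive probability, and separation does not prevent $f^\star$ from being small on them.

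As an illustration, take trigonometric bases ordered by frequency. Suppose that $b^\star$ has periodic Sobolev regularity $s_b$ in $(t,z)$, and that $a^\star$ has regularity $s_a$ in $z$ alone. Then $\beta=s_b/(d+1)$ and $\alpha=s_a/d$, and for $u\ge2$ the minimax rate is
$$n^{-s_a/(2s_a+d)}+n^{-s_b/(2s_b+d+1)}.$$
The class $\mathcal P(\beta)$ asks $a^\star$ to have $s_b$ derivatives in all variables. The same rate is reached with $s_bd/(d+1)$ derivatives in $z$ and none in $t$.

Our last result shows that \eqref{OI} cannot follow from a distribution-free theorem on logistic regression. Take $T=d=1$, $\varphi_1=\psi_1=1$ and $\psi_2(t,z)=2z-1$. For bounded Cox models with $a^\star\in\mathcal V_2$ and $b^\star\in\mathcal L_1$, inequality \eqref{OI} gives $\esp\,\Ex(\hat f_n)={\rm O}(1/n)$. Without the Cox structure, the same class of scores is much harder to learn.

\begin{pro}\label{free}
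Let $\mathcal Q$ be the set of all laws of $(W,Y)$, Cox or not, whose conditional log-odds equals $\int_0^\tau a(t)(2Z_t-1)\dd t$ for some measurable $a$ with $|a|\le1$. There is a constant $\kappa>0$ such that every estimate $f_n$ satisfies $\sup_{\mathcal Q}\esp\,\Ex(f_n)\ge\kappa/\sqrt n$.
\end{pro}

\section{Proofs}

Below, $|\cdot|$ denotes the Euclidean norm. In Sections 3.1 to 3.3, $C$ is a constant that depends only on $K$ and $T$ and may vary between occurrences. If $\lambda_\pm\le K$, the Cauchy--Schwarz inequality and \eqref{moment}, applied to $|g|$, give
\begin{equation}\label{second}
\begin{split}
\esp\Big(\int_0^\tau g(t,Z_t)\dd t\Big)^2&\le T\|g\|_Z^2,\\
\esp\Big(\int_0^\tau g(t,Z_t)\dd X_t\Big)^2&\le(1+KT)\,\esp\int_0^T(g^2\lambda_Y)(t,Z_t)\dd t.
\end{split}
\end{equation}

\subsection{Proof of Theorem \ref{main}}

We need two lemmas, proved in the next two subsections. In both, the hypothesis of $(i)$ holds and Steps 1 and 2 are run with that value of $K$. Expectations are over the sample and an independent triplet $(X,Z,Y)$.

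\begin{lem}\label{lemG}
For all $a\in\mathcal V_J$,
$$\bar e:=\sup_{t\le T}\esp\big(\hat G_t(Z)-G_t(Z)\big)^2\le C\big(\|a-a^\star\|_Z^2+J/n\big).$$
\end{lem}

\begin{lem}\label{lemb}
For all $b\in\mathcal L_B$,
$$\esp\int_0^T\big((\hat b-b^\star)^2\lambda_Y\big)(t,Z_t)\dd t\le C\big(\|b-b^\star\|_Z^2+\bar e+B/n\big).$$
\end{lem}

We first analyze Step 3. On the third part of the sample, set
$$\ell_i(f)=\ln\frac{\sigma(Y_if^\star(W_i))}{\sigma(Y_if(W_i))},\qquad
\hat\ell_i=\ln\frac{\sigma(Y_if^\star(W_i))}{q_i(Y_i|W_i)}.$$
Let $\Ex_i$ be the conditional expectation of $\hat\ell_i$ given the first two parts and the observations $l<i$. By convexity of $-\ln$,
\begin{equation}\label{jensen}
N\Ex(\hat f_n)\le\sum_{i=1}^N\Ex_i.
\end{equation}
The product over $i$ of $\int\sigma(Y_if(W_i))\Pi^{(i)}(\dd f)$ telescopes, and $(1-1/N)^N\ge1/4$. Hence
\begin{equation}\label{chain}
\sum_{i=1}^N\hat\ell_i\le2\ln2-\ln\int e^{-\sum_i\ell_i(f)}\Pi(\dd f).
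\end{equation}

\noindent{\sc Proof of $(i)$} -- Keep only the atom $\tilde f_{J,B,K}$ in \eqref{chain} and take expectations. This gives
$$\esp\,\Ex(\hat f_n)\le\esp\,\Ex(\tilde f_{J,B,K})+\frac{(J+B+K+3)\ln2}N.$$
Given $(Y,Z)$, the time of the $u$-th jump has a density bounded by $K$ on $[0,T]$. The conditional law of $\tau$ is therefore at most $\delta_T+K\dd t$, and
$$\esp\big(\hat G_\tau(Z)-G_\tau(Z)\big)^2\le(1+KT)\bar e.$$
By \eqref{fstar}, \eqref{compare}, \eqref{second} and the two lemmas,
$$\esp\,\Ex(\tilde f_{J,B,K})\le C\Big(\|a-a^\star\|_Z^2+\|b-b^\star\|_Z^2+\frac{J+B}n\Big)$$
for all $a\in\mathcal V_J$ and $b\in\mathcal L_B$. This proves \eqref{OI}.
\medskip

\noindent{\sc Proof of $(ii)$} -- Let $s$ attain the minimum in $\pen_V(\theta)$. Write $f_\theta=\sum_k\theta_kx_k$, where the $x_k$ are the $\Phi_j$, the $\Psi_j$ and the constant $1$. Let $v_k$ be the variances in $\Pi_{B,s}$, and define $v_k'$ by $1/v_k'=1/v_k+NV/4$. We apply \eqref{DV} on the parameter space, with $Q=\bigotimes_k\mathcal N(\theta_k,v_k')$. Since $\phi''\le1/4$,
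\begin{align*}
-\ln\int e^{-\sum_i\ell_i(f)}\Pi_{B,s}(\dd f)&\le\sum_i\ell_i(f_\theta)+\frac18\sum_{i,k}v_k'x_k(W_i)^2\\
&\quad+\frac12\sum_k\Big(\frac{\theta_k^2}{v_k}+\frac{v_k'}{v_k}-1+\ln\frac{v_k}{v_k'}\Big).
\end{align*}
Here $v_k'/v_k-1=-NVv_k'/4$ and $\sum_k\theta_k^2/v_k=N|\theta|_s^2$. Since $Nv_k\ge1$, we have $\ln(v_k/v_k')\le\ln(Nv_k)+\ln(1+V)$. The bounds $\sum_{j\le B}\ln(eB/j)\le2B$ and $\ln(eB)\le B$ then yield
$$\sum_k\ln(v_k/v_k')\le5sB+3B\ln(1+V).$$
The weight of $\Pi_{B,s}$ and the constant in \eqref{chain} together cost $(B+s+3)\ln2\le\frac72sB$. As $N\ge n/2$, we obtain
\begin{equation}\label{regret}
\sum_i\hat\ell_i\le\sum_i\ell_i(f_\theta)+N\pen_V(\theta)+\frac18\sum_{i,k}v_k'\big(x_k(W_i)^2-V\big).
\end{equation}
The last term has nonpositive expectation, so \eqref{jensen} gives $(ii)$.
\medskip

\noindent{\sc Proof of $(iii)$} -- For $V=U^2$, the last term in \eqref{regret} is nonpositive. Set $\Gamma=\|f_\theta\|_\infty+\ln2n\ge2$. The variables $\hat\ell_i$ and $\ell_i(f_\theta)$ are at most $\Gamma$, and both $e^{-\hat\ell_i}$ and $e^{-\ell_i(f_\theta)}$ have conditional mean one given the past. Apply Lemma \ref{mgf} conditionally for each $i$, with $t=-\e/(6\Gamma)$ for the former and $t=\e/(6\Gamma)$ for the latter. By Markov's inequality, each of the bounds
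\begin{align*}
\sum_i\hat\ell_i&\ge\Big(1-\frac\e3\Big)\sum_i\Ex_i-\frac{6\Gamma(\delta+\ln2)}\e,\\
\sum_i\ell_i(f_\theta)&\le\Big(1+\frac\e3\Big)N\Ex(f_\theta)+\frac{6\Gamma(\delta+\ln2)}\e
\end{align*}
fails with probability at most $e^{-\delta}/2$. Combine them with \eqref{jensen} and \eqref{regret}. The claim follows from $(1+\e/3)/(1-\e/3)\le1+\e$ and $1/(1-\e/3)\le3/2$. $\square$

\subsection{Proof of Lemma \ref{lemG}}

Consider one update \eqref{update}, on a block of size $m$. The function $\tilde G$ depends only on the earlier blocks. Give the index $0$ to the independent triplet, and set
$$\tilde e(t)=\esp\big(\tilde G_t(Z_0)-G_t(Z_0)\big)^2,\qquad e^{\rm new}(t)=\esp\big(G_t^{\rm new}(Z_0)-G_t(Z_0)\big)^2.$$
We shall prove that, for some $C_1=C_1(K,T)$,
\begin{equation}\label{volterra}
e^{\rm new}(t)\le C_1\Big(\|a-a^\star\|_Z^2+\frac Jm\Big)+C_1\int_0^t\tilde e(s)\dd s.
\end{equation}

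For $0\le i\le m$, define
$$w_{i,s}=-\frac{Y_iR_{i,s}}{\sigma(Y_i\tilde G_s(Z_i))},\qquad v_{i,s}=w_{i,s}\lambda_{Y_i}(s,Z_{i,s}).$$
Both are bounded by $C$. Write $H(s)=H(s,Z_0)$. Since $|G_t|\le K(1+T)$, the truncation in \eqref{update} does not increase the error. Thus
\begin{equation}\label{decomp}
|G_t^{\rm new}(Z_0)-G_t(Z_0)|\le|\hat c-c^\star|+|\mathcal M_t|+\int_0^t|\zeta_s|\dd s,
\end{equation}
where
\begin{align*}
\mathcal M_t&=\sum_{i=1}^m\int_0^tH_{0i}(s)w_{i,s}\big(\dd X_{i,s}-\lambda_{Y_i}(s,Z_{i,s})\dd s\big),\\
\zeta_s&=\sum_{i=1}^mH_{0i}(s)v_{i,s}-a^\star(s,Z_{0,s}).
\end{align*}
The map $p\mapsto[\sigma^{-1}(p)]_K$ is Lipschitz on $[0,1]$, so $\esp(\hat c-c^\star)^2\le C/m$.
\medskip

\noindent\emph{Symmetrization.} Let $\bar H(s)$ be the orthogonal projection onto the span of the vectors $(R_{i,s}\psi_j(s,Z_{i,s}))_{0\le i\le m}$, $j\le J$. It equals $H(s)$ when $R_{0,s}=1$. Its trace is at most $J$, and the triplets $0,\dots,m$ are exchangeable, so $\esp\bar H_{00}(s)\le J/(m+1)$. Moreover, $\prob(R_{0,s}=1\,|\,Z_0)\ge e^{-KT}$. Hence every nonnegative function $F$ of $Z_0$ and the sample satisfies
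\begin{equation}\label{ghost}
\esp F\le e^{KT}\esp[R_{0,s}F].
\end{equation}
In particular, $\esp H_{00}(s)\le CJ/m$.
\medskip

\noindent\emph{The martingale term.} Condition on the earlier blocks and on $(Y_i,Z_i)_{0\le i\le m}$. Then $X_1,\dots,X_m$ are independent Poisson processes. The integrands in $\mathcal M$ are bounded measurable functions of $s$ and of the left-continuous processes $R_{i,s}$, so they are predictable. As $\sum_{i=0}^mH_{0i}^2=H_{00}$, the isometry \eqref{iso} gives
$$\esp\mathcal M_t^2\le C\int_0^T\esp H_{00}(s)\dd s\le CJ/m.$$

\noindent\emph{The drift term.} Fix $s$ and drop it from the notation. Let $\mathbf a=(R_ia^\star(s,Z_{i,s}))_{0\le i\le m}$ and $v=(v_i)_{0\le i\le m}$. On the event $\{R_0=1\}$,
$$\zeta_s=(\bar Hv-\mathbf a)_0-\bar H_{00}v_0.$$
By \eqref{ghost}, exchangeability and $\bar H_{00}^2\le\bar H_{00}$,
\begin{equation}\label{zeta}
\esp\zeta_s^2\le\frac C{m+1}\Big(\esp|(I-\bar H)\mathbf a|^2+\esp|\bar H(v-\mathbf a)|^2+J\Big).
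\end{equation}
Since $a\in\mathcal V_J$, the vector $(R_ia(s,Z_{i,s}))_i$ lies in the range of $\bar H$. Therefore
$$\esp|(I-\bar H)\mathbf a|^2\le(m+1)\,\esp(a-a^\star)^2(s,Z_s).$$
For the second term, condition instead on the earlier blocks and on $(Z_i,R_i)_{0\le i\le m}$. This fixes $\bar H$ and leaves the $v_i$ independent. By \eqref{risk}, the conditional mean of $v_i$ is
$$\bar v_i=R_i\left\{\lambda_-(s,Z_{i,s})\frac{\sigma(-G_s(Z_i))}{\sigma(-\tilde G_s(Z_i))}-\lambda_+(s,Z_{i,s})\frac{\sigma(G_s(Z_i))}{\sigma(\tilde G_s(Z_i))}\right\}.$$
As $\tilde G$ is bounded, $|\bar v_i-\mathbf a_i|\le C|\tilde G_s(Z_i)-G_s(Z_i)|$. The conditional variances are bounded by $C$, so
$$\esp|\bar H(v-\mathbf a)|^2\le\esp|\bar v-\mathbf a|^2+C\,\esp\,{\rm tr}\bar H\le C(m+1)\tilde e(s)+CJ.$$
Inserting these bounds in \eqref{zeta} gives
$$\esp\zeta_s^2\le C\big(\esp(a-a^\star)^2(s,Z_s)+\tilde e(s)+J/m\big).$$
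With \eqref{decomp} and the Cauchy--Schwarz inequality, this proves \eqref{volterra}.
\medskip

\noindent\emph{Iteration.} The initial error is at most $K^2(1+T)^2$. Applying \eqref{volterra} for $m=1,2,4,\dots,2^r$ yields
$$\bar e\le C_1\sum_{l=0}^r\frac{(C_1T)^l}{l!}\Big(\|a-a^\star\|_Z^2+\frac J{2^{r-l}}\Big)+K^2(1+T)^2\frac{(C_1T)^{r+1}}{(r+1)!}.$$
We have $\sum_l(2C_1T)^l/l!=e^{2C_1T}$, and in particular $(C_1T)^{r+1}/(r+1)!\le2^{-r}e^{2C_1T}$. Hence $\bar e\le C(\|a-a^\star\|_Z^2+J2^{-r})$, and $2^r>n/16$ concludes the proof. $\square$

\subsection{Proof of Lemma \ref{lemb}}

Number the second part $1,\dots,m$, where $m=\lfloor n/4\rfloor$, and give the index $0$ to the independent triplet. Let $\mathcal I=\{0\le i\le m:S_i\le T\}$, and define $\xi_i,o_i,y_i$ as in Step 2 for all $i\in\mathcal I$. Let $P$ be the orthogonal projection of $\R^{\mathcal I}$ onto
$$E=\{(g(\xi_i))_{i\in\mathcal I}:g\in\mathcal L_B\}.$$
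Its trace is at most $B$. Set $\kappa_0=\phi''(K(2+T))$, so that $\kappa_0\le\phi_K''\le1/4$.

We use the following observation twice. If $F$ is differentiable and $\kappa_0$-strongly convex on $\R^{\mathcal I}$, and $g$ minimizes $F$ over $E$, then
\begin{equation}\label{strong}
\kappa_0|g-h|\le|P\nabla F(h)|\qquad\mbox{for all }h\in E.
\end{equation}
Indeed, $P\nabla F(g)=0$, so
$$\kappa_0|g-h|^2\le\langle\nabla F(h)-\nabla F(g),h-g\rangle=\langle P\nabla F(h),h-g\rangle.$$

\noindent\emph{A symmetric fit.} Let $\bar g$ minimize $F(g)=\sum_{i\in\mathcal I}\{\phi_K(o_i+g_i)-y_ig_i\}$ over $E$, and let $\mathbf b=(b^\star(\xi_i))_{i\in\mathcal I}$. Since $|o_i+\mathbf b_i|\le K(2+T)$, we have $\nabla F(\mathbf b)=\mathbf r-\eta$, where
$$\mathbf r_i=\sigma(o_i+\mathbf b_i)-\sigma(G_{S_i}(Z_i)+\mathbf b_i),\qquad\eta_i=y_i-\sigma(G_{S_i}(Z_i)+\mathbf b_i).$$
Inequality \eqref{strong} with $h=P\mathbf b$ gives
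$$\kappa_0|\bar g-P\mathbf b|\le\tfrac14|(I-P)\mathbf b|+|\mathbf r|+|P\eta|.$$
By \eqref{jump}, the $\eta_i$ are independent and centered given $(Z_i,S_i)_{0\le i\le m}$, so $\esp|P\eta|^2\le B/4$. Given $Z_i$, the density of $S_i$ on $[0,T]$ is at most $K$. Hence
$$\esp|(I-P)\mathbf b|^2\le(m+1)K\|b-b^\star\|_Z^2,\qquad\esp|\mathbf r|^2\le(m+1)KT\bar e.$$
By exchangeability,
\begin{equation}\label{sym}
\esp\big[\mathbf 1_{[0\in\mathcal I]}(\bar g_0-\mathbf b_0)^2\big]=\frac{\esp|\bar g-\mathbf b|^2}{m+1}\le C\Big(\|b-b^\star\|_Z^2+\bar e+\frac Bn\Big).
\end{equation}

\noindent\emph{Removing the label $y_0$.} Suppose that $0\in\mathcal I$. Let $F_0$ be obtained from $F$ by replacing the term of index $0$ with $g_0^2/2$. This is the criterion \eqref{crit} at $\xi=\xi_0$, and it is $\kappa_0$-strongly convex. The gradients of $F_0$ and $F$ at $\bar g$ differ only in coordinate $0$, by
$$\vartheta=\bar g_0-\phi_K'(o_0+\bar g_0)+y_0,\qquad|\vartheta|\le C(1+|\bar g_0-\mathbf b_0|).$$
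Since $P\nabla F(\bar g)=0$, we have $|P\nabla F_0(\bar g)|^2=\vartheta^2P_{00}$. Apply \eqref{strong} to $F_0$ with $h=\bar g$, and use $P_{00}\le1$:
$$\big(\hat b(\xi_0)-\bar g_0\big)^2\le\kappa_0^{-2}\vartheta^2P_{00}\le C\big(P_{00}+(\bar g_0-\mathbf b_0)^2\big).$$
By exchangeability, $\esp[\mathbf 1_{[0\in\mathcal I]}P_{00}]\le B/(m+1)$. The final bound in \eqref{sym} therefore also holds for $\esp[\mathbf 1_{[S_0\le T]}(\hat b-b^\star)^2(\xi_0)]$. Given $(Y_0,Z_0)$, the density of $S_0$ at $t\le T$ is at least $e^{-KT}\lambda_{Y_0}(t,Z_{0,t})$, and the lemma follows. $\square$

\subsection{Proof of Proposition \ref{upper}}

By \eqref{compare} and Jensen's inequality, it is enough to bound $\Ex(\hat f_n)$. Assumption A gives $\|g\|_Z^2\le D\|g\|^2_{\mathbb L^2(\dd t\otimes\mu)}$.

For $(i)$, let $\theta$ consist of $c^\star$ and the first $B$ coefficients of $a^\star$ and $b^\star$. Set $V=D(T+D+D^2T)$. By \eqref{second} with $D$ in place of $K$, we have $\esp\Phi_j^2\le V$ and $\esp\Psi_j^2\le V$. Together with \eqref{compare}, the same inequalities give $\Ex(f_\theta)\le VM^2B^{-2\beta}/4$. For $s=\lceil2\beta\rceil$, we have $|\theta|_s^2\le(D^2+2M^2)B^{-2\beta}$. Theorem \ref{main}$(ii)$ yields
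$$\esp\,\Ex(\hat f_n)\le\Big(\frac{VM^2}4+M^2+\frac{D^2}2\Big)B^{-2\beta}+\frac{3B}n\big(4\lceil2\beta\rceil+\ln(1+V)\big).$$
Take $B=\lceil n^{1/(2\beta+1)}\rceil$. If $U<\infty$, then $\|f_\theta\|_\infty\le D+UM\sqrt B$. In Theorem \ref{main}$(iii)$ with $\e=1$ and $\delta=2\ln n$, the last term is then ${\rm O}((\sqrt B+\ln n)\ln n/n)={\rm o}(B/n)$.

For $(ii)$, the hypothesis of Theorem \ref{main}$(i)$ holds with $K=\lceil\max(D,\ln(D/\underline\lambda))\rceil$. Truncating the expansions bounds the two approximation errors in \eqref{OI} by $DM^2J^{-2\alpha}$ and $DM^2B^{-2\beta}$. Take $J=\lceil n^{1/(2\alpha+1)}\rceil$ and $B=\lceil n^{1/(2\beta+1)}\rceil$. $\square$

\subsection{Proof of Theorem \ref{lower}}

We use a version of Assouad's method \citep[see][]{Tsy09} in which the perturbations need not have disjoint supports.

\begin{lem}\label{cube}
Let $P_\omega$, $\omega\in\{-1,1\}^B$, be laws of $(W,Y)$ with conditional log-odds $f_\omega$. Let $\gamma,C_0>0$ and $\Omega\subset\{-1,1\}^B$. Suppose that there are a measure $\nu$ and functions $\chi_1,\dots,\chi_B$ such that:
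\begin{itemize}
\item[$(a)$] $\KL(P_\omega,P_{\omega'})\le C_0\gamma^2$ whenever $\omega$ and $\omega'$ differ in one coordinate;
\item[$(b)$] for $\omega\in\Omega$, the law of $W$ under $P_\omega$ is at least $\nu$, and $\nu$-almost everywhere $f_\omega=\gamma\sum_j\omega_j\chi_j$ and $|f_\omega|\le1$;
\item[$(c)$] $|\chi_j|\le C_0$, and $C_0^{-1}|x|^2\le\int(\sum_jx_j\chi_j)^2\dd\nu\le C_0|x|^2$ for all $x\in\R^B$.
\end{itemize}
There is $c_0\in(0,1)$, depending only on $C_0$, with the following property. If $n\gamma^2\le c_0$ and $\#\Omega\ge(1-c_0)2^B$, then every classifier has expected excess error at least $c_0\gamma\sqrt B$ under some $P_\omega$ with $\omega\in\Omega$.
\end{lem}

\noindent{\sc Proof} -- By $(b)$, $\nu$ has mass at most one. Put $F_\omega=\sum_j\omega_j\chi_j$ and $I_\omega=\int(|F_\omega|-g_nF_\omega)\dd\nu$. The excess error of $g_n$ is the integral of $|2\sigma(f_\omega)-1|\mathbf 1_{[g_nf_\omega<0]}$ under the law of $W$. Since $|2\sigma(x)-1|\ge2|x|/5$ on $[-1,1]$, it is at least $\gamma I_\omega/5$ for $\omega\in\Omega$.

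Draw $\omega$ uniformly from $\{-1,1\}^B$, and then $\mathcal D_n$ from $P_\omega^{\otimes n}$. By Khintchine's inequality and $(c)$,
$$\esp\int|F_\omega|\dd\nu\ge\frac1{\sqrt3}\int\Big(\sum_j\chi_j^2\Big)^{1/2}\dd\nu\ge\frac{\sum_j\int\chi_j^2\dd\nu}{C_0\sqrt{3B}}\ge\frac{\sqrt B}{\sqrt3\,C_0^2}.$$
Let $\bar\omega_j=\esp[\omega_j\,|\,\mathcal D_n]$. Then $\esp|\bar\omega_j|$ is the total variation distance between the laws of $\mathcal D_n$ given $\omega_j=1$ and given $\omega_j=-1$. By convexity, $(a)$ and Pinsker's inequality, $\esp\bar\omega_j^2\le\esp|\bar\omega_j|\le(C_0c_0)^{1/2}$. Hence, by $(c)$,
$$\esp\int g_nF_\omega\dd\nu=\esp\int g_n\sum_j\bar\omega_j\chi_j\dd\nu\le\sqrt{C_0B}\,(C_0c_0)^{1/4}.$$
Finally, $I_\omega\le2\sqrt{C_0B}$ for all $\omega$. Therefore
$$\esp\big[I_\omega\mathbf 1_{[\omega\in\Omega]}\big]\ge\sqrt B\Big(\frac1{\sqrt3\,C_0^2}-\sqrt{C_0}\,(C_0c_0)^{1/4}-2\sqrt{C_0}\,c_0\Big),$$
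which exceeds $5c_0\sqrt B$ if $c_0$ is small enough. $\square$
\medskip

\noindent{\sc Proof of Theorem \ref{lower}} -- Let $Z$ be constant in time with law $\mu$. Fix $\lambda_0\in(\underline\lambda,D)$ with $\lambda_0T\ne1$. Three small positive constants $b_0$, $\rho$ and $c_1$ will be chosen in this order, independently of $n$. Put $\gamma^2=c_1/n$, $B=\lfloor n^{1/(2\beta+1)}\rfloor$, $J=\lfloor n^{1/(2\alpha+1)}\rfloor$, and
$$h_\omega=\Big[\gamma\sum_{j\le B}\omega_j\varphi_j\Big]_\rho,\qquad k_\omega=\Big[\gamma\sum_{j\le J}\omega_j\psi_j\Big]_\rho.$$
We consider three families, the last two under the hypotheses of $(ii)$:
$$\begin{array}{c|ccc}
&a^\star&b^\star&c^\star\\\hline
1&-\lambda_0h_\omega&h_\omega&0\\
2&-\lambda_0b_0&b_0+h_\omega&(\lambda_0T-1)b_0\\
3&-\lambda_0b_0+k_\omega&b_0&\lambda_0Tb_0
\end{array}$$
The intensities are $\lambda_-=a^\star/(1-e^{b^\star})$ and $\lambda_+=e^{b^\star}\lambda_-$. In family 1, they are extended by continuity to $\lambda_0$ where $h_\omega=0$. For small $b_0$ and then small $\rho$, they are $[\underline\lambda,D]$-valued Lipschitz functions of the value of $h_\omega$ or $k_\omega$, and $|c^\star|\le D$. Thus Assumption A holds. Changing one sign moves $h_\omega$ or $k_\omega$ by ${\rm O}(\gamma)$ in $\mathbb L^2(\dd t\otimes\mu)$, so \eqref{KLP} gives condition $(a)$. For small $\rho$, families 2 and 3 also satisfy $\lambda_+-\lambda_-\ge\Delta:=\lambda_0b_0/2$.

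Let $\Omega$ be the set of $\omega$ for which the truncation has no effect. We claim that its proportion tends to one. If $\beta>1/2$, then $\gamma B\to0$, so $\Omega$ is eventually the whole cube. Otherwise, $\gamma\sum_j\omega_j\varphi_j$ has a Lipschitz constant that is polynomial in $n$. It is then enough to bound it by $\rho/2$ on a grid with polynomially many points. By Hoeffding's inequality, this fails at a given point with probability at most
$$2\exp\Big(-\frac{\rho^2}{8B\gamma^2\sup_j\|\varphi_j\|_\infty^2}\Big).$$
Since $B\gamma^2\le c_1r_n(\beta)^2$, the claim follows. The same argument applies to $k_\omega$.

We have $\gamma^2\sum_{j\le B}j^{2\beta}\le c_1$ and $\gamma^2\sum_{j\le J}j^{2\alpha}\le c_1$. Under the hypotheses of $(ii)$, constants are multiples of $\varphi_1$ and of $\psi_1$. So, for $\omega\in\Omega$ and small $b_0$ and $c_1$, families 1 and 2 lie in $\mathcal P(\beta)$, and families 2 and 3 lie in $\mathcal P(\alpha,\beta)$.

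It remains to check $(b)$ and $(c)$. For families 1 and 2, identify an observation having exactly one jump with the pair $(t,z)$ formed by its jump time and its covariate. Take $\nu=\underline\lambda e^{-DT}\dd t\otimes\mu$. For family 3, take $\nu=e^{-DT}\mu$ on the observations without a jump. In each case the law of $W$ is at least $\nu$. For $\omega\in\Omega$, formula \eqref{fstar} shows that $\nu$-almost everywhere $f_\omega$ equals
$$(I-\lambda_0\mathcal T)h_\omega,\qquad h_\omega,\qquad Tk_\omega$$
in families 1, 2 and 3 respectively. Here $\mathcal Tg(t,z)=\int_0^Tg(s,z)\dd s$ if $u\ge2$, and $\mathcal Tg(t,z)=\int_0^tg(s,z)\dd s$ if $u=1$. For small $\rho$, condition $(b)$ therefore holds with $\chi_j=(I-\lambda_0\mathcal T)\varphi_j$, $\chi_j=\varphi_j$ and $\chi_j=T\psi_j$ respectively.

These functions are uniformly bounded. Condition $(c)$ follows from orthonormality, provided that $I-\lambda_0\mathcal T$ has a bounded inverse on $\mathbb L^2(\dd t\otimes\mu)$. For $u\ge2$ this holds because $\mathcal T/T$ is an orthogonal projection and $\lambda_0T\neq1$. For $u=1$ it holds because $\|\mathcal T^l\|\le T^l/l!$.

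The constant $C_0$ does not depend on $c_1$, so we may take $c_1\le c_0$. Lemma \ref{cube} gives a lower bound of order $\gamma\sqrt B\asymp r_n(\beta)$ for families 1 and 2, and of order $\gamma\sqrt J\asymp r_n(\alpha)$ for family 3. Family 1 proves $(i)$, and families 2 and 3 prove $(ii)$. $\square$

\subsection{Proof of Proposition \ref{free}}

Let $X\equiv0$, so that $\tau=1$. Cut $[0,1]$ into $B$ equal intervals. On the $j$-th interval, let $a=\omega_j$ and $2Z_t-1=\chi_j$, where the $\chi_j$ are independent uniform signs. Draw $Y$ with conditional log-odds $f_\omega=\gamma\sum_j\omega_j\chi_j$, where $\gamma=1/B$. These laws belong to $\mathcal Q$.

By \eqref{compare}, neighboring laws are at divergence at most $\gamma^2/2$. Lemma \ref{cube} applies with $C_0=1$, with $\Omega$ the whole cube, $\nu$ the law of $W$, and $B=\lceil\sqrt{n/c_0}\rceil$. The worst-case expected excess error is thus at least $c_0B^{-1/2}\asymp n^{-1/4}$. The first inequality in \eqref{compare} and Jensen's inequality complete the proof. $\square$

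\appendix
\section{Appendix}
\subsection{Some facts on Poisson processes}

Let $\lambda$ be positive and integrable on $[0,T]$. The law of the Poisson process with intensity $\lambda$, stopped at $\tau$, has density
$$\exp\Big(\int_0^\tau(1-\lambda(t))\dd t+\int_0^\tau\ln\lambda(t)\dd x_t\Big)$$
with respect to the law of the stopped process with unit intensity. See Lemma A.1 in \citet{BCP15} for $u<\infty$, and Chapter VI of \citet{Bre81} for $u=\infty$. Together with the Bayes formula and the independence of $Y$ and $Z$, this gives \eqref{fstar}.

Stopping cannot increase the Kullback--Leibler divergence. Hence the stopped laws with intensities $\lambda$ and $\lambda'$ are at divergence at most
\begin{equation}\label{KLP}
\int_0^T\Big(\lambda\ln\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\dd t\le\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\dd t.
\end{equation}

Let $X_1,\dots,X_m$ be independent Poisson processes with intensities $\lambda_i$, and let the $h_i$ be bounded and predictable for their joint filtration. Then \citep[Chapter III]{Bre81}
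\begin{equation}\label{iso}
\esp\Big(\sum_i\int_0^th_i(\dd X_i-\lambda_i\dd s)\Big)^2=\esp\sum_i\int_0^th_i^2\lambda_i\dd s.
\end{equation}
For a single process and a deterministic $h\ge0$, monotone convergence then gives
\begin{equation}\label{moment}
\esp\Big(\int_0^Th\,\dd X\Big)^2=\int_0^Th^2\lambda\,\dd t+\Big(\int_0^Th\lambda\,\dd t\Big)^2.
\end{equation}

\subsection{Information and moment inequalities}

For probability measures $Q\ll Q_0$ and a $Q$-integrable function $F$, Jensen's inequality gives
\begin{equation}\label{DV}
-\ln\int e^{-F}\dd Q_0\le\int F\dd Q+\KL(Q,Q_0).
\end{equation}
Pinsker's inequality bounds the total variation distance by $\sqrt{\KL/2}$. Khintchine's inequality gives $\esp|\sum_j\omega_jx_j|\ge|x|/\sqrt3$ for independent uniform signs $\omega_j$. The last lemma is a standard Bernstein-type bound for log-likelihood ratios.

\begin{lem}\label{mgf}
Let $\Gamma\ge2$, and let $\ell\le\Gamma$ be a random variable with $\esp e^{-\ell}=1$. Then, for $|t|\le1/\Gamma$,
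$$\esp e^{t\ell}\le\exp\big((t+2\Gamma t^2)\esp\ell\big).$$
\end{lem}

\noindent{\sc Proof} -- The function $g(x)=(e^x-1-x)/x^2$ is positive and increasing. For $x\le0$, we have $g(tx)\le g(-x)$. For $0\le x\le\Gamma$, we have $g(tx)\le g(1)\le1$ and $g(-x)\ge g(-\Gamma)\ge1/(2\Gamma)$. In both cases $g(tx)\le2\Gamma g(-x)$. Since $\esp[\ell^2g(-\ell)]=\esp\ell$, it follows that
$$\esp e^{t\ell}=1+t\,\esp\ell+t^2\esp[\ell^2g(t\ell)]\le1+(t+2\Gamma t^2)\esp\ell.$$
The bound $1+x\le e^x$ ends the proof. $\square$

\end{document}
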